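\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,latexsym}
\usepackage[T1]{fontenc}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\def\zak{\null\hfill{$\Box$}\par\vspace*{0.2cm}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\TV}{\mathrm{TV}}

\title{What goodness-of-fit tests for Log-GARCH models can detect:\\ a jump at Lipschitz smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small a misspecification of the asymmetric, scale-stable Log-GARCH(1,1) model can be detected from $n$ returns. The alternative adds to the log-volatility an unknown function of the previous innovation, with H\"older smoothness $s$ in the log-squared innovation. We assume positive slope coefficients, persistence below one, and symmetric innovations satisfying regularity conditions that cover the Gaussian and Student laws. When the variance of the log-squared innovation is known, the minimax separation rate is $n^{-2s/(4s+1)}$ for $s>1$ and $n^{-1/4}$ for every $s<1$. The exponent thus jumps from $1/4$ to $2/5$. When this variance is unknown, the first rate is still attained for $s>1$, against alternatives in a fixed neighbourhood of the null. For $s<1$, no test then has a polynomial rate if log-normal innovations of unspecified variance are admitted. The lower bounds for $s<1$ rest on an approximation theorem: polynomially small latent volatility shocks can be reproduced, in total variation for the whole sample, by a deterministic H\"older news impact curve. As a consequence, such curves cannot be estimated at any polynomial rate either.
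\end{abstract}

A volatility model that passes a specification test is only as credible as the test is powerful. Francq, Wintenberger and Zako\"ian (2016), FWZ hereafter, introduced an asymmetric Log-GARCH model which is stable by scaling (AS-Log-GARCH). They test it by adding to the log-volatility the functions of past innovations that drive the EGARCH model of Nelson (1991), and they derive the null distributions of Lagrange multiplier and portmanteau statistics. Power is assessed by simulation. Their Proposition 1.1 shows that the distinction at stake is a subtle one, since the two models can share the same volatility process.

This paper asks what any test of the AS-Log-GARCH model can achieve when the added function of the innovation is left unspecified. Omnibus tests for other GARCH models are available (Escanciano (2010), Leucht, Kreiss and Neumann (2015)). To our knowledge, the size of the smallest uniformly detectable departure has not been determined for this type of problem.

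The corresponding theory for regression is classical. Against functions of one variable with smoothness $s$, the smallest detectable $L^2$ distance is of order $n^{-2s/(4s+1)}$ (Ingster (1993), Horowitz and Spokoiny (2001)). If the error variance is known, this rate is replaced by $n^{-1/4}$ when $s<1/4$ (Guerre and Lavergne (2002)). The exponent is continuous in $s$, and nothing happens at $s=1$.

For volatility the answer is different. Under Assumptions {\bf A1}--{\bf A3} below, with $\eta_t$ denoting the innovation, we obtain the following rates.
\begin{center}
\begin{tabular}{lcc}
\hline\hline
 & $\mathrm{Var}(\log\eta_t^2)$ known & $\mathrm{Var}(\log\eta_t^2)$ unknown\\
\hline
$0\le s<1$ & $n^{-1/4}$ & slower than any power of $n$\\
$s>1$ & $n^{-2s/(4s+1)}$ & $n^{-2s/(4s+1)}$\\
\hline
\end{tabular}
\end{center}
The upper right entry requires that log-normal laws be among those allowed for $|\eta_t|$. The lower right entry concerns alternatives in a fixed neighbourhood of the null. For $1/4<s<1$ the regression rate is unattainable, even if the law of $\eta_t$ is completely known.

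The threshold has a simple explanation. A neglected term of size $\rho$ moves the log-volatility by about $\rho$, so residuals locate the innovations only up to an error $\rho$. A function of size $\rho$ and smoothness $s$ can oscillate at scale $\rho^{1/s}$. When $s<1$ this scale is finer than the error, and the misspecification blurs the very variable on which it depends. The difficulty is to make the blurring complete. We construct oscillations whose trace in the law of the returns, beyond that of an independent noise, is smaller than any prescribed power of $n$.

The volatility filters of these alternatives are unstable, as in the non-invertible EGARCH models studied by Sorokin (2011) and Wintenberger (2013). Existing theory for nonparametric GARCH works with stable filters. This is the case for B\"uhlmann and McNeil (2002), and for the minimax estimation bound of Deng, Shen and Chan (2026), which assumes a contraction and smoothness at least one. The idea that a deterministic mechanism can imitate noise is familiar in ergodic theory (Ornstein and Weiss (1991)), and Bickel and B\"uhlmann (1996) used a closure argument to show that linearity of a time series cannot be tested. What is needed here is an imitation in total variation, for samples of growing size and under a smoothness constraint.

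Section~\ref{sec1} presents the model and states the rates. Section~\ref{sec2} establishes the approximation of stochastic volatility models. Sections~\ref{sec3} and~\ref{sec4} construct tests against rough and smooth alternatives. Section~\ref{sec5} proves their optimality, and Section~\ref{sec6} concludes.

\section{Log-GARCH model with a nonparametric news impact}\label{sec1}

Let $\epsilon_t=\sigma_t\eta_t$, where $(\eta_t)$ is independent and identically distributed (iid) with a symmetric law. Write
$$S_t=\mathrm{sign}(\eta_t),\qquad \xi_t=\log\eta_t^2,\qquad y_t=\log\epsilon_t^2,\qquad h_t=\log\sigma_t^2 .$$
By symmetry, $S_t$ is uniform on $\{-1,1\}$ and independent of $\xi_t$. We consider the model
\begin{equation}\label{model}
y_t=h_t+\xi_t,\qquad h_{t+1}=\omega_{S_t}+\alpha_{S_t}y_t+\beta h_t+g(S_t,\xi_t),
\end{equation}
with $\theta=(\omega_+,\omega_-,\alpha_+,\alpha_-,\beta)\in\Theta$. For $g=0$, this is the AS-Log-GARCH(1,1) model with one intercept for each sign. Rescaling $\eta_t$ only changes the intercepts and translates $g$, so we use the normalization $E\xi_t=0$ in place of $E\eta_t^2=1$. Let $f$ be the density of $\xi_t$, let $v$ be its variance, and put $\phi_\pm=\alpha_\pm+\beta$.

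We call a density $f$ {\it regular} if it is positive and infinitely differentiable, all its derivatives are integrable, and $\int \overline f^2/\underline f<\infty$ for some $z_0>0$, where
$$\overline f(x)=\max_{k\le2}\sup_{|z|\le z_0}|f^{(k)}(x+z)|,\qquad \underline f(x)=\inf_{|z|\le z_0}f(x+z).$$
This holds when $\eta_t$ is Gaussian (take $z_0<\frac12\log2$), when $\eta_t$ is Student, and when $|\eta_t|$ is log-normal.
\begin{itemize}
\item[{\bf A1:}] $\Theta$ is compact with non-empty interior, and $\alpha_\pm>0$, $\beta>0$, $\phi_\pm<1$ on $\Theta$.
\item[{\bf A2:}] $f$ belongs to a known class $\cF$ of centred densities such that $\sup_{\cF}\int e^{a_0|x|}f(x)dx<\infty$ for some $a_0>0$, and $\inf_{\cF}\inf_{|x|\le R}f(x)>0$ for every $R$.
\item[{\bf A3:}] $\cF$ contains a regular density.
\end{itemize}
The class $\cF$ may be a singleton. By {\bf A2}, $v$ is bounded away from $0$ and $\infty$. Since
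$$h_{t+1}=\phi_{S_t}h_t+\omega_{S_t}+\alpha_{S_t}\xi_t+g(S_t,\xi_t),$$
the model has a unique strictly stationary solution as soon as $g(S_t,\xi_t)$ is integrable, and this solution is non anticipative. We denote by $P_{\theta,g,f}$ the resulting law of $(\epsilon_1,\dots,\epsilon_n)$.

\subsection{News impact curves}

Let $\|\cdot\|$ be the $L^2$ norm for the law of $(S_t,\xi_t)$, and let $\Pi_f$ be the orthogonal projection on the span of $1,S,\xi$. Suppose that $\Pi_fG=a+bS+c\xi$. Since $\xi_t=y_t-h_t$,
\begin{equation}\label{absorb}
P_{\theta,G,f}=P_{\theta',\,G-\Pi_fG,\,f},\qquad \theta'=(\omega_++a+b,\ \omega_-+a-b,\ \alpha_++c,\ \alpha_-+c,\ \beta-c).
\end{equation}
We therefore require $\Pi_fg=0$. Then $\|g\|$ is the standard deviation of the part of the news impact that the Log-GARCH equation leaves out.

Fix $L>0$. For $s>0$, let $\cH_s$ be the set of functions $G$ such that $\|G(\pm1,\cdot)\|_{C^s}\le L$. Here $\|H\|_{C^s}$ is the sum of $\max_{k\le k_0}\sup_\R|H^{(k)}|$ and of the $(s-k_0)$-H\"older constant of $H^{(k_0)}$, where $k_0$ is the largest integer smaller than $s$. Smoothness is measured on the logarithmic scale, which makes it insensitive to the normalization of $\eta_t$. For $s=0$ we impose no smoothness at all, and let $\cH_0=\{G:EG^4(S_t,\xi_t)\le L^4\}$. The alternatives are
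$$\cG_s(f)=\{G-\Pi_fG:\ G\in\cH_s\}\subset\cG_0(f).$$
The EGARCH(1,1) model, and the first-order combination of Log-GARCH and EGARCH considered by FWZ, correspond to $G=\gamma_+\eta^++\gamma_-\eta^-$. They are covered by the case $s=0$ whenever $EG^4\le L^4$ and $\theta'\in\Theta$, whether or not they are invertible.

\subsection{Separation rates}

For $0<\rho\le\overline\rho\le\infty$, the minimax risk for testing $H_0:g=0$ is
$$R_n(\rho,\overline\rho)=\inf_{\mathrm{tests}}\Big\{\sup_{\theta,f}P_{\theta,0,f}(\mathrm{reject})+\sup_{\theta,f}\ \sup_{g\in\cG_s(f),\ \rho\le\|g\|\le\overline\rho}P_{\theta,g,f}(\mathrm{accept})\Big\},$$
where $\theta\in\Theta$ and $f\in\cF$. A risk equal to one is achieved by ignoring the data. We say that $\rho_n$ is the {\it separation rate} if
$$\lim_{D\to\infty}\limsup_{n\to\infty}R_n(D\rho_n,\overline\rho)=0\qquad\mbox{and}\qquad\lim_{c\to0}\liminf_{n\to\infty}R_n(c\rho_n,\overline\rho)=1 .$$
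The {\it smooth case} is the case where $s>1$, or $s=1$ and $L\le L_0$, for a constant $L_0>0$ depending only on $\Theta$ and $\cF$. Let $\rho_n^*=n^{-2s/(4s+1)}$.

\begin{theo}[{\bf Known variance}]\label{known}
Assume {\bf A1}--{\bf A3}, and suppose that all densities in $\cF$ have the same variance. Take $\overline\rho=\infty$.

(i) In the smooth case, the separation rate is $\rho_n^*$.

(ii) If $0\le s<1$, the separation rate is $n^{-1/4}$.
\end{theo}

\begin{theo}[{\bf Unknown variance}]\label{unknown}
Assume {\bf A1}--{\bf A3}.

(i) In the smooth case, there exists $\overline\rho>0$ for which the separation rate is $\rho_n^*$.

(ii) Suppose that $0\le s<1$ and that $\cF$ contains the $\mathcal N(0,v)$ densities for all $v$ in some open interval. Then $R_n(n^{-a},\overline\rho)\to1$ for every $a>0$ and every $\overline\rho>0$.
\end{theo}
The proofs are completed in Section~\ref{sec5}. Throughout, $C$ denotes a constant which does not depend on $n$ and may change from line to line, and $\TV$ is the total variation distance.

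\section{Similarities with the stochastic volatility dynamics}\label{sec2}

Let $(\zeta_t)$ be iid $\mathcal N(0,1)$ and independent of $(\eta_t)$. Denote by $Q_{\theta,\rho,f}$ the stationary law of $(\epsilon_1,\dots,\epsilon_n)$ in the stochastic volatility model
\begin{equation}\label{sv}
h_{t+1}=\omega_{S_t}+\alpha_{S_t}y_t+\beta h_t+\rho\zeta_t .
\end{equation}
This model has two sources of randomness, whereas (\ref{model}) has only one. In this section, $G$ denotes a function of $\xi$ alone.

\begin{theo}[{\bf Latent shocks as a news impact curve}]\label{approx}
Assume {\bf A1}. Let $\theta\in\Theta$, let $f$ be a regular density satisfying {\bf A2}, and let $0<s<1$ and $a>0$. Suppose that $n^{-1}\le\rho_n\le n^{-a}$ for large $n$.

(i) There exist periodic functions $G_n$, with mean $0$ and mean square $\rho_n^2$ over a period, such that
$$\|G_n\|_{C^s}\to0,\quad \|G_n\|\sim\rho_n,\quad \|\Pi_fG_n\|=o(\rho_n),\quad \TV(P_{\theta,G_n,f},Q_{\theta,\rho_n,f})\to0 .$$
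The same holds for arbitrary translates of the $G_n$.

(ii) We have $\TV(Q_{\theta,\rho_n,f},P_{\theta,0,f})\le C\sqrt n\,\rho_n^2+o(1)$, where $C$ depends only on $\theta,f,s,a$.
\end{theo}
Proposition 1.1 of FWZ gives two models with the same volatility and different returns. Here the returns have asymptotically the same law, and the volatility mechanisms differ. The proof uses two lemmas.

\subsection{An oscillation that imitates noise}

The first lemma is the central construction. It gives a function $\psi$ such that, for each value of $x+\psi(x)$, the corresponding values of $\psi(x)$ form an exact quadrature rule for a prescribed law.

\begin{lem}\label{wave}
Let $W$ have a density $\pi$ on $[-1,1]$ which is Lipschitz on this interval, with minimum $p>0$. For each large integer $K$, put $\tau=K^{-5}$. There exists a $\tau$-periodic function $\psi:\R\to[-1,1]$, with Lipschitz constant at most $CK^5$, which is affine and decreasing on $[(1-p)\tau,\tau]$ and has the following properties.

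(a) $\tau^{-1}\int_0^\tau\psi^k=EW^k$ for $k\le K$.

(b) Let $1\le M\le K$, and let $X$ be independent of $W$ with a smooth density $F$. Then, for every $x_0$,
$$\TV\big(X+\psi(X+x_0),\,X+W\big)\le C_MK^{-M}\big(\|F^{(M)}\|_1+\|F^{(M+1)}\|_1\big).$$
\end{lem}

\noindent{\bf Proof:} We use three classical facts on $[-1,1]$ (see DeVore and Lorentz (1993)). A polynomial $P$ of degree at most $K$ satisfies $\|P'\|_\infty\le K^2\|P\|_\infty$ and $\|P\|_\infty\le(K+1)\|P\|_2$. A smooth function $H$ is within $C_MK^{-M}\|H^{(M)}\|_\infty$ of such a polynomial in the uniform norm.

Let $N=K^5$ and $q=\pi-p/2\ge p/2$. The function $x+\psi(x)$ will have one increasing and one decreasing branch per period, and we construct their inverses $u$ and $\ell$. Let $\ell$ be affine on $[-1+\tau,1]$, with $\ell(-1+\tau)=\tau$ and $\ell(1)=(1-p)\tau$. Thus $|\ell'|=p/(2N-1)$. Let $\mathcal U$ be the set of nondecreasing $1$-Lipschitz functions $u$ on $[-1,1]$ such that $u(-1)=0$ and $u(1)=(1-p)\tau$. It is a compact convex subset of $C[-1,1]$.

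{\it i) Quadrature weights.} Fix $u\in\mathcal U$ and $b\in[0,\tau)$. For $0\le i<2N$ put $a_i=-1+b+i\tau$ and $w_i=a_i-u(a_i)$, and for $i\ge1$ put $w_i'=a_i-\ell(a_i)$. The nodes $w_i,w_i'$ belong to $[-1,1]$ and are within $2\tau$ of every point of $[-1+i\tau,-1+(i+1)\tau]$. Comparing sums with integrals, we obtain, for $\deg P\le K$,
$$\Big|\tau\sum_iP(w_i)^2-\|P\|_2^2\Big|\le C\tau K^4\|P\|_2^2,\qquad |\mathcal E(P)|\le C\tau K^3\|P\|_2,$$
where
$$\mathcal E(P)=\int P\pi-\tau\sum_iq(a_i)P(w_i)-\frac p{2N-1}\sum_{i\ge1}P(w_i').$$
Since $\tau K^4=1/K$, for large $K$ there is a unique polynomial $Q$ of degree at most $K$ such that $\tau\sum_iQ(w_i)P(w_i)=\mathcal E(P)$ for all such $P$. It depends continuously on $(u,b)$. Taking $P=Q$ gives $\|Q\|_2\le C\tau K^3$, whence $\|Q\|_\infty\le C/K\le p/4$.

Set $m_u(a_i)=q(a_i)+Q(w_i)$. As $b$ varies, this defines a piecewise continuous function $m_u$ on $[-1,1)$ with $p/4\le m_u\le C$. By construction, the positive measure
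\begin{equation}\label{nu}
\nu_b=\tau\sum_im_u(a_i)\delta_{w_i}+\frac p{2N-1}\sum_{i\ge1}\delta_{w_i'}
\end{equation}
has the same moments of orders $0,\dots,K$ as $W$.

{\it ii) Fixed point.} The moment of order $0$ gives $\tau\sum_im_u(a_i)=1-p$. Integrating in $b$, we get $\int_{-1}^1m_u=1-p$. Hence, for large $K$, the map $u\mapsto\tau\int_{-1}^{\,\cdot}m_u$ sends $\mathcal U$ into itself. It is continuous by dominated convergence. By Schauder's theorem it has a fixed point $u$, for which $u'=\tau m_u\ge p\tau/4$ almost everywhere.

Define $V=u^{-1}$ on $[0,(1-p)\tau]$ and $V=\ell^{-1}$ on $[(1-p)\tau,\tau]$. This function is continuous and $V(\tau)=V(0)+\tau$. Extend it by $V(x+\tau)=V(x)+\tau$, and let $\psi(x)=V(x)-x$. The stated range, Lipschitz constant and affine piece of $\psi$ follow.

{\it iii) Change of variables.} Let $a\in\R$ and $b=(a+1)\bmod\tau$. For almost every $a$, the solutions of $V(x)=a$ are the points $a-w_i$ and $a-w_i'$, and the corresponding values of $|dx/da|$ are the weights in (\ref{nu}). It follows that the law of $\psi$ over a period is $\tau^{-1}\int_0^\tau\nu_b\,db$, which proves (a).

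It also follows that $V(X)$ has density $\int F(a-w)\nu_b(dw)$ at $a$, whereas $X+W$ has density $\int F(a-w)\pi(w)dw$. Approximating $w\mapsto F(a-w)$ by a polynomial of degree $K$, we bound the difference by
$$C_MK^{-M}\sup_{[a-1,a+1]}|F^{(M)}|\le C_MK^{-M}\int_{a-1}^{a+1}\big(|F^{(M)}|+|F^{(M+1)}|\big).$$
Integration in $a$ gives (b) for $x_0=0$. For general $x_0$, replace $X$ by $X+x_0$. \zak

\subsection{Reduction to the residuals}

The second lemma disposes of the initial values. Replace $g(S_t,\xi_t)$ in (\ref{model}) by $\Delta_t=G(\xi_t)+\Lambda_t$. Here $|G|\le1$, and $(\Lambda_t)$ is iid, independent of $(\eta_t)$, with $E|\Lambda_t|\le1$. Given a variable $z_{-n}\in[-1,1]$ independent of these sequences, define
\begin{equation}\label{res}
e_t=\xi_t+z_t,\qquad z_{t+1}=\beta z_t+\Delta_t,\qquad -n\le t\le n .
\end{equation}

\begin{lem}\label{reduce}
Let $\theta\in\Theta$ and let $f$ be regular. Suppose that $[0,1]$ contains disjoint intervals $J_i$, each of length at least $n^{-C}$ and of total length at least $1/C$, on each of which $G$ is affine and nondecreasing. Then a Markov kernel depending only on $(\theta,n)$ maps the law of $(e_{-n},\dots,e_n)$ to within $o(1)$, in total variation, of the stationary law of $(\epsilon_1,\dots,\epsilon_n)$. The $o(1)$ term depends only on $\theta$, $f$ and $C$.
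\end{lem}

\noindent{\bf Proof:} The signs are independent of $(e_t)$. The kernel draws them, and computes $y_t=\widehat h_t+e_t$ and $\widehat h_{t+1}=\omega_{S_t}+\alpha_{S_t}y_t+\beta\widehat h_t$ from $\widehat h_{-n}=0$. Then $h'_t=\widehat h_t+z_t$ solves the model equation, with $h'_{-n}=z_{-n}$. Let $h_t$ be the stationary solution driven by the same noises, and let $\phi=\max\phi_\pm$. We have $|h_t-h_t'|\le\phi^{t+n}|h_{-n}-h'_{-n}|$.

Let $T$ be the last date in $[-n/2,0]$ at which $S_t=1$ and $\xi_t\in\cup_iJ_i$. It exists except on an event of exponentially small probability. Condition on $T$, on the interval $J_i$ containing $\xi_T$, and on all variables other than $\xi_T$. The density of $\xi_T$ is then proportional to $f1_{J_i}$, and its variation is at most $Cn^C$.

Both $h_{T+1}$ and $h'_{T+1}$ are affine in $\xi_T$, with the same slope, which is at least $\alpha_+$. Their conditional laws are therefore within $Cn^C\phi^{n/2}|h_{-n}-h'_{-n}|$ in total variation. In both constructions, the returns at dates $1,\dots,n$ are the same function of the log-volatility at date $T+1$ and of the later noises. Since $E|h_{-n}|$ is bounded, the result follows. \zak

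\subsection{Proof of Theorem \ref{approx}}

{\it i) Construction.} Let $b=a(1-s)/5$ and $K=\lceil n^b\rceil$, and fix an integer $M\ge2$ with $Mb>1$.

Choose $W$ as in Lemma~\ref{wave}, with the same first $M$ moments as $\varsigma\zeta_t$ for some $\varsigma>0$. To do so, restrict the standard normal density to $[-A,A]$, and restore its moments of orders $0,\dots,M$ by adding a linear combination of fixed smooth functions supported in $[-1,1]$. The coefficients tend to zero as $A\to\infty$, so the result is positive on $[-A,A]$ for large $A$. Then rescale by $\varsigma=1/A$.

With $\psi$ given by Lemma~\ref{wave} and $x_0$ arbitrary, put
$$r=\rho_n/(\beta\varsigma),\qquad G_n(x)=-\beta r\,\psi(x/r+x_0).$$
This function is bounded by $r$ and has Lipschitz constant at most $CK^5$. Hence
$$\|G_n\|_{C^s}\le Cr^{1-s}K^{5s}\le Cn^{-a(1-s)^2}\to0 .$$
By Lemma~\ref{wave}(a), $G_n$ has mean $0$ and mean square $\rho_n^2$ over a period. If $H$ is bounded and $\delta$-periodic with mean $\overline H$, and $\varphi$ is integrable, then
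$$\Big|\int(H-\overline H)\varphi\Big|\le\|H\|_\infty\sup_{|u|\le\delta}\|\varphi(\cdot+u)-\varphi\|_1 .$$
The period $r\tau$ tends to zero. Taking $H=G_n$ or $G_n^2$, and $\varphi=f$ or $xf(x)$, we get $\|G_n\|\sim\rho_n$ and $\|\Pi_fG_n\|=o(\rho_n)$.

Let $z_{-n}=rZ$, where $Z$ is centred and has a fixed smooth density supported in $[-1,1]$. Let $(W_t)$ be iid copies of $W$, independent of everything else. Denote by $\mathbb P_G$, $\mathbb P_W$ and $\mathbb P_\zeta$ the laws of $(e_{-n},\dots,e_n)$ in (\ref{res}) when $\Delta_t$ is, respectively, $G_n(\xi_t)$, $-\beta rW_t$ and $\rho_n\zeta_t$. Let $\mathbb P_0=f^{\otimes(2n+1)}$, which corresponds to $z_t\equiv0$. Lemma~\ref{reduce} applies in all these cases. For $G_n$, use the affine pieces of $\psi$, which have length $pr\tau\ge n^{-C}$ after rescaling. It is thus enough to prove that
$$\TV(\mathbb P_G,\mathbb P_W)\to0,\qquad\TV(\mathbb P_W,\mathbb P_\zeta)\to0,\qquad\TV(\mathbb P_W,\mathbb P_0)\le C\sqrt n\,r^2 .$$

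{\it ii) Smoothness of the latent state.} Consider the model with $\Delta_t=-\beta rW_t$, and write $\be=(e_{-n},\dots,e_{t-1})$. Let $p_t(\be,z)$ be the density of $(\be,z_t)$. The density of $(\be,e_t,\xi_t)$ is $q_t(\be,e,x)=p_t(\be,e-x)f(x)$. Define
$$A_k(t)=r^k\|\partial_z^kp_t\|_1,\qquad B_k(t)=r^k\|\partial_x^kq_t\|_1,$$
the norms being taken over all variables. By Leibniz's rule, $B_k(t)\le C_k\max_{j\le k}A_j(t)$.

Now $z_{t+1}=\beta(e_t-\xi_t-rW_t)$, and the density of $rW_t$ has variation $C/r$ on $\R$. Letting one derivative fall on this density in the convolution, we obtain $A_k(t+1)\le C\beta^{-k}B_{k-1}(t)$ for $k\ge1$. Moreover $A_0(t)=1$ and $A_k(-n)\le C_k$. By induction on $k$,
\begin{equation}\label{smoothstate}
\sup_{n,t}B_k(t)<\infty\qquad\mbox{for every }k .
\end{equation}

{\it iii) From $\mathbb P_G$ to $\mathbb P_W$.} We change one date at a time, following Lindeberg's method. Let $\mathbb P^{(t)}$ be the law of $(e_{-n},\dots,e_n)$ when $\Delta_j=-\beta rW_j$ for $j<t$ and $\Delta_j=G_n(\xi_j)$ for $j\ge t$. Then $\mathbb P^{(-n)}=\mathbb P_G$ and $\mathbb P^{(n)}=\mathbb P_W$.

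In the models defining $\mathbb P^{(t)}$ and $\mathbb P^{(t+1)}$, the vector $(\be,e_t,\xi_t)$ has the same density $q_t$, and the conditional law of the later residuals given $(\be,e_t,z_{t+1})$ is the same. With $X=\xi_t/r$, the two values of $z_{t+1}$ are
$$\beta e_t-\beta r\{X+\psi(X+x_0)\}\qquad\mbox{and}\qquad\beta e_t-\beta r\{X+W_t\}.$$
Apply Lemma~\ref{wave}(b) conditionally on $(\be,e_t)$, and integrate. This gives
$$\TV(\mathbb P^{(t)},\mathbb P^{(t+1)})\le CK^{-M}\{B_M(t)+B_{M+1}(t)\}.$$
By (\ref{smoothstate}), $\TV(\mathbb P_G,\mathbb P_W)\le CnK^{-M}\to0$.

{\it iv) From $\mathbb P_W$ to $\mathbb P_\zeta$.} Given $z_{-n}$ and the latent noises, the residuals have density $\prod_tf(e_t-z_t)$. For $t>j$, $z_t$ is affine in $W_j$ with coefficient $-r\beta^{t-j}$. The derivatives of $f$ being integrable, the $M$-th derivative of this density with respect to $W_j$ has $L^1$ norm at most $C\{r/(1-\beta)\}^M$, whatever the values of the noises. By Taylor's formula and the equality of moments, replacing $W_j$ by $-\varsigma\zeta_j$ changes the law by at most $Cr^M$. Hence $\TV(\mathbb P_W,\mathbb P_\zeta)\le Cnr^M\to0$.

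{\it v) From $\mathbb P_W$ to $\mathbb P_0$.} When $\Delta_t=-\beta rW_t$, we have $|z_t|\le r/(1-\beta)\le z_0$ for large $n$. Let $\widehat z_t=E(z_t\mid\be)$. The conditional density of $e_t$ given $\be$ is $f_t(x)=E\{f(x-z_t)\mid\be\}\ge\underline f(x)$. Since $W_t$ is centred and independent of the residuals up to date $t$, Bayes' formula gives
$$\widehat z_{t+1}=\beta\Big\{\widehat z_t+\frac{c_t(e_t)}{f_t(e_t)}\Big\},\qquad c_t(x)=\mathrm{Cov}\{z_t,f(x-z_t)\mid\be\}.$$
We have $|c_t|\le Cr^2\overline f$, so that $E\{c_t(e_t)/f_t(e_t)\}^2\le Cr^4\int\overline f^2/\underline f$. Since $\widehat z_{-n}=0$ and $\beta<1$, Minkowski's inequality yields $E\widehat z_t^{\,2}\le Cr^4$ for all $t$.

By Taylor's formula, $|f_t-f|\le(|\widehat z_t|+Cr^2)\overline f$. The Kullback--Leibler divergence of $\mathbb P_W$ from $\mathbb P_0$ is therefore at most $\sum_tE\int(f_t-f)^2/f\le Cnr^4$. Pinsker's inequality concludes the proof. \zak

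\begin{cor}[{\bf Estimation of the news impact curve}]\label{estim}
Assume {\bf A1} and $0\le s<1$. Let $f$ be a known regular density satisfying {\bf A2}. For every $a>0$,
$$\liminf_{n\to\infty}\ \inf_{\widehat g}\ \sup_{\theta\in\Theta,\ g\in\cG_s(f)}P_{\theta,g,f}\big(\|\widehat g-g\|>n^{-a}\big)\ge\tfrac12 .$$
\end{cor}

\noindent{\bf Proof:} We may assume $s>0$ and $a<1$. Apply Theorem~\ref{approx} at an interior point $\theta$, with $\rho_n=3n^{-a}$ and exponent $a/2$. The average of $\|G_n(\cdot+u)-G_n\|^2$, as $u$ ranges over a period, is $\rho_n^2+\|G_n\|^2$. Some translate $G_n'$ thus satisfies $\|G_n'-G_n\|\ge\rho_n$. For large $n$, (\ref{absorb}) turns $G_n$ and $G_n'$ into two admissible models whose functions $g$ are more than $2n^{-a}$ apart. Both laws are within $o(1)$ of $Q_{\theta,\rho_n,f}$, and the result follows. \zak

\section{Test against rough alternatives}\label{sec3}

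In this section and the next, the symbols $O_P$ and $o_P$ hold uniformly over $\theta\in\Theta$, $f\in\cF$ and the functions $g$ under consideration. Write $g_t=g(S_t,\xi_t)$ and $d=\|g\|$.

Our first test does not reconstruct the volatility. Like the EGARCH estimator of Hafner and Linton (2017), it uses moments of the log-squared returns. Model (\ref{model}) implies
\begin{equation}\label{arma}
y_{t+1}=\omega_{S_t}+\phi_{S_t}y_t+U_{t+1},\qquad U_{t+1}=\xi_{t+1}-\beta\xi_t+g_t .
\end{equation}
Since $\Pi_fg=0$,
\begin{equation}\label{gam}
\gamma_0:=EU_t^2=(1+\beta^2)v+d^2,\qquad\gamma_1:=EU_tU_{t+1}=-\beta v .
\end{equation}
For each sign, let $(\widehat\omega_\pm,\widehat\phi_\pm)$ be the instrumental variable estimator of the regression of $y_{t+1}$ on $(1,y_t)$ over the dates with $S_t=\pm1$, the instruments being $(1,y_{t-1})$. Let $\widehat\gamma_0$ and $\widehat\gamma_1$ be the empirical versions of $\gamma_0$ and $\gamma_1$, computed from the residuals of these regressions. When $v$ is known, put
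$$\widehat d_n^{\,2}=\widehat\gamma_0-v-\widehat\gamma_1^2/v .$$
We shall also need an estimator of $\theta$ that does not use $v$. Let $\widehat\beta$ minimize $|\beta/(1+\beta^2)+\widehat\gamma_1/\widehat\gamma_0|$ over $[0,\max_\Theta\beta]$. Let $\widehat\theta_n$ be a point of $\Theta$ nearest to $(\widehat\omega_+,\widehat\omega_-,\widehat\phi_+-\widehat\beta,\widehat\phi_--\widehat\beta,\widehat\beta)$.

\begin{theo}[{\bf Estimation of the distance to the null}]\label{moment}
Under {\bf A1}--{\bf A2}, uniformly over $g\in\cG_0(f)$,
$$\widehat d_n^{\,2}=d^2+O_P(n^{-1/2}),\qquad|\widehat\theta_n-\theta|\le Cd^2+O_P(n^{-1/2}).$$
\end{theo}

\noindent{\bf Proof:} The fourth moments of $\xi_t$ and $g_t$ are uniformly bounded. Hence $y_t$ is within $C(\max_\Theta\phi_\pm)^k$, in $L^4$, of a function of $\eta_t,\dots,\eta_{t-k}$. Products of sign indicators and of at most two of the $y_t$'s therefore have geometrically decreasing autocovariances. Their sample means are within $O_P(n^{-1/2})$ of their expectations.

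The instruments are valid, because $U_{t+1}$ is independent of the variables up to date $t-1$, even jointly with $S_t$, and $E(U_{t+1}\mid S_t)=0$. As $S_t$ is independent of $(y_t,y_{t-1})$, each of the two population systems has determinant $\mathrm{Cov}(y_t,y_{t-1})/4$. By (\ref{arma}) and $\mathrm{Var}(y_t)\ge v$,
$$\mathrm{Cov}(y_{t+1},y_t)=\frac{\phi_++\phi_-}2\,\mathrm{Var}(y_t)-\beta v\ge\frac{\alpha_++\alpha_-}2\,v,$$
which is bounded away from zero. Thus $\widehat\omega_\pm$ and $\widehat\phi_\pm$ have errors $O_P(n^{-1/2})$. So have $\widehat\gamma_0$ and $\widehat\gamma_1$, which are polynomials in these estimators and in sample means of the above type.

By (\ref{gam}), $d^2=\gamma_0-v-\gamma_1^2/v$ and $-\gamma_1/\gamma_0=\beta/(1+\beta^2)+O(d^2)$. The function $\beta\mapsto\beta/(1+\beta^2)$ has a Lipschitz inverse on $[0,\max_\Theta\beta]$, and both claims follow. \zak

The test that rejects $H_0$ when $\widehat d_n^{\,2}>D^2n^{-1/2}/2$ therefore has asymptotic error probabilities, against $d\ge Dn^{-1/4}$, which tend to zero as $D\to\infty$. It detects the EGARCH alternatives of Section~\ref{sec1} without any invertibility condition.

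\section{Test against smooth alternatives}\label{sec4}

We now consider the smooth case, with $f$ and $v$ unknown. The statistic measures how well a Log-GARCH residual is predicted by a function of the previous one. It combines covariance regularization, as in the kernel tests of Harchaoui, Bach and Moulines (2008), with sample splitting, as in Kim and Ramdas (2024). Let
$$K=\lceil n^{2/(4s+1)}\rceil,\qquad m=\lceil\log^2n\rceil,\qquad\lambda=K^{1/4}/n,\qquad N=\lfloor n/8\rfloor .$$
Note that $\rho_n^{*2}\asymp K^{-2s}\asymp\sqrt K/n$.

Take a smooth function $\chi$ supported in $(-1,1)$ such that $\sum_{j\in\mathbb Z}\chi_j^2=1$, where $\chi_j=\chi(\cdot-j)$. Put $K_j=\lceil K/(1+j^2)\rceil$. Let $\bb(S,x)$ be the vector with components
$$1_{\{S=\pm1\}}\chi_j(x)\frac{\cos kx}{1+k},\qquad1_{\{S=\pm1\}}\chi_j(x)\frac{\sin kx}{1+k},\qquad|j|\le m,\quad0\le k\le2K_j .$$
Its dimension is at most $CK$, and $|\bb|^2\le2$.

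Let $\widetilde\theta=\widehat\theta_N$ be computed from the first $N$ observations. Define the residuals $e_t=y_t-\widetilde h_t$, where $\widetilde h_1=0$ and $\widetilde h_{t+1}=\widetilde\omega_{S_t}+\widetilde\alpha_{S_t}y_t+\widetilde\beta\,\widetilde h_t$. Put $X_t=(S_t,e_t)$ and $I_i=\{2iN+1,\dots,(2i+1)N\}$ for $i=1,2,3$. Let $\widehat\Gamma$ be the average of $\bb(X_t)\bb(X_t)'$ over every $(m+1)$-th date of $I_1$. The statistic is
$$T_n=\widehat\mu_2'\,A\,\widehat\mu_3,\qquad A=(\widehat\Gamma+\lambda I)^{-1},\qquad\widehat\mu_i=\frac1N\sum_{t\in I_i}e_{t+1}\bb(X_t).$$

\begin{theo}[{\bf Level and power of the smooth test}]\label{smooth}
Under {\bf A1}--{\bf A2}, in the smooth case, there exists $\overline\rho>0$ with the following property. The test that rejects $H_0$ when $T_n>D^2\rho_n^{*2}/4$ has maximal error probabilities, against $g\in\cG_s(f)$ with $D\rho_n^*\le\|g\|\le\overline\rho$, which tend to zero when first $n\to\infty$ and then $D\to\infty$.
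\end{theo}

\noindent{\bf Proof:} The coefficients of $\Pi_fG$ are bounded by $CL$. Hence $|g(S,x)|\le C(1+|x|)$, and $g$ is $CL$-Lipschitz in $x$.

{\it i) Reduction to finitely dependent variables.} Restart the recursions for $h$ and $\widetilde h$ from zero at date $t-m$, and call $z_t$ the difference between their values at date $t$. Both recursions contract geometrically. Thus $\max_{N<t\le n}|e_t-\xi_t-z_t|$ is, in probability, smaller than any power of $1/n$. The function $\bb$ is Lipschitz with a constant polynomial in $n$, the norm of $A$ is at most $1/\lambda$, and $\max_t|e_t|=O_P(n)$. Replacing $e_t$ by $\xi_t+z_t$ therefore changes $T_n$ by $o_P(1/n)$, and we make this replacement.

From now on we condition on $\widetilde\theta$. The variable $z_t$ is a fixed function of $\eta_{t-m},\dots,\eta_{t-1}$. For large $n$, the quantities $A$, $\widehat\mu_2$ and $\widehat\mu_3$ are independent. Since $|z_t|\le C\sum_{j\ge1}\kappa^j(1+|\xi_{t-j}|)$ for some $\kappa<1$, the $e_t$ have a uniformly bounded exponential moment. Subtracting the two recursions shows that $z_{t+1}$ differs from $\sum_{j<m}\widetilde\beta^jg_{t-j}$ by at most $C|\widetilde\theta-\theta|$ in $L^2$. Writing $\|z\|$ for the $L^2$ norm of $z_t$, we get
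\begin{equation}\label{z}
\|z\|\le C(d+|\widetilde\theta-\theta|),\qquad E(z_{t+1}g_t)\ge d^2-Cd|\widetilde\theta-\theta| .
\end{equation}

{\it ii) Expansion of $T_n$.} Let $\Gamma=E\bb(X_t)\bb(X_t)'$, $\Gamma_\lambda=\Gamma+\lambda I$ and $\mu=Ez_{t+1}\bb(X_t)$.

We use the matrix Chernoff bound (Tropp (2012), Theorem 1.1). Consider independent positive semidefinite $k\times k$ matrices, of norm at most $B$, whose expectations sum to $I$. Then the spectrum of their sum lies in $[1/2,3/2]$ with probability at least $1-2ke^{-1/(10B)}$. The matrix $\Gamma_\lambda^{-1/2}A^{-1}\Gamma_\lambda^{-1/2}$ is such a sum, with $B\le Cm/(n\lambda)=CmK^{-1/4}$. Hence, with probability tending to one,
\begin{equation}\label{gram}
\tfrac12\Gamma_\lambda\le A^{-1}\le\tfrac32\Gamma_\lambda .
\end{equation}
Condition on a matrix $A$ satisfying (\ref{gram}), and write $|x|_A^2=x'Ax$. For every vector $x$ we have $x'\mu\le\|z\|(x'\Gamma x)^{1/2}$, so that $|\mu|_A^2\le2\|z\|^2$.

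Decompose $\widehat\mu_i=\mu+M_i+R_i$, where $M_i=N^{-1}\sum_{I_i}\xi_{t+1}\bb(X_t)$. This is an average of martingale differences, with covariance matrix $v\Gamma/N$. The remainder $R_i$ is the centred average of the $(m+1)$-dependent vectors $z_{t+1}\bb(X_t)$. Therefore
$$E|R_i|_A^2\le\frac{Cm\|z\|^2}{n\lambda}=o(\|z\|^2),\qquad E(M_2'AM_3)^2=\frac{v^2}{N^2}\mathrm{tr}(A\Gamma A\Gamma)\le\frac{CK}{n^2}.$$
Moreover, $E(x'AM_i)^2\le CE|x|_A^2/n$ whenever $x$ is independent of $M_i$. We apply this with $x=\mu+R_j$, $j\ne i$. Altogether,
\begin{equation}\label{Tn}
T_n=|\mu|_A^2+o_P(\|z\|^2)+O_P\big(n^{-1/2}\|z\|+\rho_n^{*2}\big).
\end{equation}
Under $H_0$, (\ref{z}) and Theorem~\ref{moment} give $\|z\|=O_P(n^{-1/2})$. Thus $T_n=O_P(\rho_n^{*2})$, which controls the error of the first kind.

{\it iii) The blurring is negligible.} This is where the threshold $s=1$ enters. We claim that, for any $\delta>0$,
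\begin{equation}\label{blur}
E\{g(X_t)-g_t\}^2\le\delta^2\|z\|^2,
\end{equation}
provided that $\overline\rho$ is small enough if $s>1$, or that $L_0$ is small enough if $s=1$. For $s=1$ this follows from the Lipschitz bound.

Let $s>1$. Consider any sequence $f_i\in\cF$ and $g^{(i)}=G_i-a_i-b_iS-c_ix\in\cG_s(f_i)$ with $\|g^{(i)}\|\to0$. By the Arzel\`a--Ascoli theorem, along a subsequence, the coefficients converge and $G_i$ converges in $C^1$ on compact sets. By the lower bound in {\bf A2}, the limit of $g^{(i)}$ is zero. The limit of $G_i$ is then affine and bounded, so $c_i\to0$.

Fix $R$. For $|x|\le R$, the ratio $|g^{(i)}(S,x+u)-g^{(i)}(S,x)|/|u|$ tends to zero uniformly in $0<|u|\le R'$, for any $R'$. It is at most $2L/R'+|c_i|$ when $|u|>R'$. Consequently, if $\overline\rho$ is small enough,
$$|g(S,x+u)-g(S,x)|\le\delta|u|/2\qquad\mbox{for all }|x|\le R\mbox{ and }u\in\R .$$
As $z_t$ is independent of $(S_t,\xi_t)$, the left side of (\ref{blur}) is at most $\{\delta^2/4+CP(|\xi_t|>R)\}\|z\|^2$. Choosing $R$ large proves the claim.

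{\it iv) Approximation of $g$.} For each sign, extend $g\chi_j$ to a $2\pi$-periodic function. Its $C^s$ norm is at most $C(1+|j|)$. Its de la Vall\'ee Poussin mean $V_j$, of degree less than $2K_j$, approximates it uniformly within $C(1+|j|)K_j^{-s}$, and has Fourier coefficients no larger in modulus (DeVore and Lorentz (1993)). Then $\sum_{|j|\le m}\chi_jV_j=\bc'\bb$, where $|\bc|^2\le Cm^3$ by Parseval's identity applied to $g\chi_j$ and its derivative. Furthermore,
$$|g-\bc'\bb|(S,x)\le C(1+|x|)^{2s+1}K^{-s}+C(1+|x|)1_{\{|x|>m\}} .$$
By the exponential moment of $e_t$, we obtain $E\{(g-\bc'\bb)(X_t)\}^2\le C\rho_n^{*2}$. Note also that $\lambda|\bc|^2=o(\rho_n^{*2})$.

{\it v) Power.} Let $D\rho_n^*\le d\le\overline\rho$, and fix a small $\delta>0$. If $\overline\rho$ is small, Theorem~\ref{moment} shows that $|\widetilde\theta-\theta|\le\delta d$ with probability tending to one. On this event $\|z\|\le Cd$. By steps iii) and iv), for large $D$, the variable $\bc'\bb(X_t)$ is within $C\delta d$ of $g_t$ in $L^2$. In view of (\ref{z}),
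$$\bc'\mu\ge(1-C\delta)d^2,\qquad\bc'\Gamma_\lambda\bc\le(1+C\delta)d^2+o(\rho_n^{*2}).$$
The Cauchy--Schwarz inequality and (\ref{gram}) give, for small $\delta$ and large $n$,
$$|\mu|_A^2\ge\frac{(\bc'\mu)^2}{\bc'A^{-1}\bc}\ge\frac{d^2}2 .$$
By (\ref{Tn}), $T_n\ge d^2\{1/2+o_P(1)\}+O_P(\rho_n^{*2})$, which controls the error of the second kind. \zak

\section{Optimality of the tests}\label{sec5}

The lower bound in the smooth case uses Ingster's (1993) mixture of bumps. The additional difficulty is that the bumps feed back into their own argument. Fix an interior point $\theta$ of $\Theta$ and a regular $f\in\cF$.

\begin{theo}[{\bf Lower bound for smooth alternatives}]\label{ingster}
Under {\bf A1}--{\bf A3}, for $s\ge1$ and every $\overline\rho>0$, we have $\lim_{c\to0}\liminf_nR_n(c\rho_n^*,\overline\rho)=1$.
\end{theo}

\noindent{\bf Proof:} Let $\varphi$ be smooth and supported in $[0,1/2]$, with $\int\varphi=0$ and $\int\varphi^2=1$. Let $K$ be as in Section~\ref{sec4}, $\rho=cK^{-s}$ with $c\le1$, and $x_j=2+j/K$. For $\kappa\in\{-1,1\}^K$, define
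$$G_\kappa(x)=\rho\sum_{j=0}^{K-1}\kappa_j\varphi\{K(x-x_j)\}.$$
For small $c$, these functions belong to $\cH_s$. They satisfy $\|G_\kappa\|\asymp\rho$ and $\|\Pi_fG_\kappa\|=O(\rho/K)$. By (\ref{absorb}), they define admissible alternatives for large $n$, at a distance of order $c\rho_n^*$ from the null.

Since $G_\kappa$ vanishes on $[0,1]$, Lemma~\ref{reduce} applies, and it suffices to compare the laws of the residuals (\ref{res}) with $z_{-n}=0$. The likelihood ratio with respect to $\mathbb P_0$ is
$$\mathcal L_\kappa=\prod_{t=-n}^n\frac{f(e_t-z_t)}{f(e_t)},\qquad z_{t+1}=\beta z_t+G_\kappa(e_t-z_t),\qquad|z_t|\le C\rho .$$
Let $z_t'$ be the sequence associated with another vector $\kappa'$. Regularity of $f$ gives
$$H(z,z'):=\int\frac{f(x-z)f(x-z')}{f(x)}dx=1+\mathcal Izz'+O(\rho^3),\qquad\mathcal I=\int\frac{f'^2}f,$$
for $|z|,|z'|\le C\rho$. Let $\widetilde E$ refer to the law under which $e_t$ has conditional density
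$$\widetilde f_t(x)=\frac{f(x-z_t)f(x-z_t')}{f(x)H(z_t,z_t')}$$
given the past. Then
$$E_0(\mathcal L_\kappa\mathcal L_{\kappa'})=\widetilde E\prod_tH(z_t,z_t')\le\widetilde E\exp\Big(\mathcal I\sum_tz_tz_t'+Cn\rho^3\Big).$$
We have $z_{t+1}z_{t+1}'=\beta^2z_tz_t'+Y_t$, with
$$Y_t=G_\kappa(e_t-z_t)G_{\kappa'}(e_t-z_t')+\beta z_t'G_\kappa(e_t-z_t)+\beta z_tG_{\kappa'}(e_t-z_t').$$
Thus $|Y_t|\le C\rho^2$ and $(1-\beta^2)\sum_tz_tz_t'=\sum_tY_t+O(\rho^2)$.

Because $s\ge1$, we have $K|z_t-z_t'|\le Cc<1/2$ for small $c$. Bumps with different indices therefore do not overlap in the first term of $Y_t$. On the support of the $j$-th shifted bump, $\widetilde f_t=f(x_j)+O(1/K)$. Using $\int\varphi=0$ for the last two terms, we obtain
$$|\widetilde E(Y_t\mid e_u,\,u<t)|\le\rho^2|\Sigma|+C\rho^2/K,\qquad\Sigma=\frac1K\sum_j\kappa_j\kappa_j'f(x_j).$$
Hoeffding's lemma, applied conditionally at each date, yields
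$$E_0(\mathcal L_\kappa\mathcal L_{\kappa'})\le\exp\big\{Cn\rho^2|\Sigma|+Cn\rho^2(K^{-1}+\rho)+C\rho^2\big\}\le\exp\{Cc^2\sqrt K|\Sigma|+o(1)\},$$
since $n\rho^2\le c^2\sqrt K$ and $\rho\le1/K$.

If $\kappa$ and $\kappa'$ are independent and uniform, $\sqrt K\Sigma$ is sub-Gaussian uniformly in $K$. The average of the last bound is then at most $1+Cc^2+o(1)$. The uniform mixture of the alternatives is thus within $Cc+o(1)$ of the null in total variation, and the sum of the error probabilities of any test is at least $1-Cc-o(1)$. \zak

\noindent{\bf Proof of Theorem \ref{known}:} In the smooth case, the lower bound is Theorem~\ref{ingster}. For the upper bound, take $\overline\rho$ from Theorem~\ref{smooth}, and reject $H_0$ if either $T_n>D^2\rho_n^{*2}/4$ or $\widehat d_n^{\,2}>\overline\rho^{\,2}/2$. By Theorem~\ref{moment}, the second event has vanishing probability under $H_0$, and probability tending to one uniformly over $\|g\|\ge\overline\rho$.

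For $s<1$, the upper bound follows from Theorem~\ref{moment}. For the lower bound we may assume $s>0$, because $\cG_s(f)\subset\cG_0(f)$. Apply Theorem~\ref{approx} with $a=1/4$ and $\rho_n=2cn^{-1/4}$, where $c\le1/2$. For large $n$, (\ref{absorb}) shows that $P_{\theta,G_n,f}$ is an admissible alternative with $\|g\|\ge cn^{-1/4}$. It is within $Cc^2+o(1)$ of $P_{\theta,0,f}$ in total variation. Hence $R_n(cn^{-1/4},\infty)\ge1-Cc^2-o(1)$. \zak

\noindent{\bf Proof of Theorem \ref{unknown}:} Part (i) follows from Theorems~\ref{smooth} and~\ref{ingster}.

For (ii), we may assume $s>0$ and $a<1$. Let $f$ be the $\mathcal N(0,v)$ density, with $v$ in the given interval, and let $\rho_n=2n^{-a}$. We use the ARMA form of the log-squared returns in stochastic volatility models (see Harvey, Ruiz and Shephard (1994)). In Model (\ref{sv}), equation (\ref{arma}) holds with $U_{t+1}=\xi_{t+1}-\beta\xi_t+\rho_n\zeta_t$. This sequence is Gaussian, 1-dependent and independent of the signs. It therefore has the same law as $\xi'_{t+1}-\beta_n\xi'_t$, where the $\xi_t'$ are iid $\mathcal N(0,v_n)$ and
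$$(1+\beta_n^2)v_n=(1+\beta^2)v+\rho_n^2,\qquad\beta_nv_n=\beta v,\qquad0<\beta_n<1 .$$
Clearly $(\beta_n,v_n)\to(\beta,v)$. Let $\theta_n=(\omega_+,\omega_-,\phi_+-\beta_n,\phi_--\beta_n,\beta_n)$, and let $f_n$ be the $\mathcal N(0,v_n)$ density. Then $Q_{\theta,\rho_n,f}=P_{\theta_n,0,f_n}$, and this law belongs to the null hypothesis for large $n$.

By Theorem~\ref{approx}(i), applied with exponent $a/2$, and by (\ref{absorb}), it is within $o(1)$ of an admissible alternative with $n^{-a}\le\|g\|\le\overline\rho$. Hence $R_n(n^{-a},\overline\rho)\to1$. \zak

\section{Conclusion}\label{sec6}

Lipschitz smoothness separates two regimes for the validation of a Log-GARCH model. Above it, residuals are accurate enough to reveal a neglected news impact at the regression rate, and near the null no knowledge of the innovation density is needed. Below it, a neglected news impact can be indistinguishable from latent volatility shocks. The optimal rate is then $n^{-1/4}$, and a comparison of two autocovariances with the variance of $\log\eta_t^2$ attains it. If that variance is unknown and log-normal innovations are admitted, no polynomial rate is left. These limits apply to every test, including the Lagrange multiplier and portmanteau tests of FWZ.

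Several questions remain open. We have not settled the case $s=1$ with a large Lipschitz constant, nor distant smooth alternatives when the variance is unknown. The lower bound in Theorem~\ref{unknown}(ii) is obtained at log-normal laws, and we do not prove it for a neighbourhood of Gaussian $\eta_t$. The test of Section~\ref{sec4} requires $s$ to be known, and finite-sample calibration is not addressed. Finally, higher orders and the EGARCH as the null hypothesis are not covered.

\section*{References}
\small
\begin{description}
\item Bickel, P.J. and B\"uhlmann, P. (1996) What is a linear process? {\it Proceedings of the National Academy of Sciences} 93, 12128--12131.
\item B\"uhlmann, P. and McNeil, A.J. (2002) An algorithm for nonparametric GARCH modelling. {\it Computational Statistics and Data Analysis} 40, 665--683.
\item Deng, R., Shen, G. and Chan, N.H. (2026) Nonparametric GARCH: an iterated neural estimator. arXiv:2611.04157.
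\item DeVore, R.A. and Lorentz, G.G. (1993) {\it Constructive Approximation}. Springer.
\item Escanciano, J.C. (2010) Asymptotic distribution-free diagnostic tests for heteroskedastic time series models. {\it Econometric Theory} 26, 744--773.
\item Francq, C., Wintenberger, O. and Zako\"ian, J.-M. (2016) Goodness-of-fit tests for log and exponential GARCH models. arXiv:1601.05560.
\item Guerre, E. and Lavergne, P. (2002) Optimal minimax rates for nonparametric specification testing in regression models. {\it Econometric Theory} 18, 1139--1171.
\item Hafner, C.M. and Linton, O. (2017) An almost closed form estimator for the EGARCH model. {\it Econometric Theory} 33, 1013--1038.
\item Harchaoui, Z., Bach, F. and Moulines, E. (2008) Testing for homogeneity with kernel Fisher discriminant analysis. {\it Advances in Neural Information Processing Systems} 20.
\item Harvey, A., Ruiz, E. and Shephard, N. (1994) Multivariate stochastic variance models. {\it Review of Economic Studies} 61, 247--264.
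\item Horowitz, J.L. and Spokoiny, V.G. (2001) An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative. {\it Econometrica} 69, 599--631.
\item Ingster, Yu.I. (1993) Asymptotically minimax hypothesis testing for nonparametric alternatives I--III. {\it Mathematical Methods of Statistics} 2.
\item Kim, I. and Ramdas, A. (2024) Dimension-agnostic inference using cross U-statistics. {\it Bernoulli} 30, 683--711.
\item Leucht, A., Kreiss, J.-P. and Neumann, M.H. (2015) A model specification test for GARCH(1,1) processes. {\it Scandinavian Journal of Statistics} 42, 1167--1193.
\item Nelson, D.B. (1991) Conditional heteroskedasticity in asset returns: a new approach. {\it Econometrica} 59, 347--370.
\item Ornstein, D.S. and Weiss, B. (1991) Statistical properties of chaotic systems. {\it Bulletin of the American Mathematical Society} 24, 11--116.
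\item Sorokin, A. (2011) Non-invertibility in some heteroscedastic models. arXiv:1104.3318.
\item Tropp, J.A. (2012) User-friendly tail bounds for sums of random matrices. {\it Foundations of Computational Mathematics} 12, 389--434.
\item Wintenberger, O. (2013) Continuous invertibility and stable QML estimation of the EGARCH(1,1) model. {\it Scandinavian Journal of Statistics} 40, 846--867.
\end{description}

\end{document}
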